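\documentclass[conference,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\operatorname{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\logs}{\log^{*}}
\newcommand{\Nb}{\bar N}
\newcommand{\Ab}{\bar A}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{The Optimal High-Load Age-Memory Trade-off in Read-Copy-Update with Known Read Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Read-Copy-Update (RCU) keeps an update in memory until its last reader finishes, so a few slow reads can hold many copies. In the model of Ramani, Chen and Yates, the memory footprint at a fixed average age grows as the logarithm of the read load. This paper determines how far that footprint can be reduced. Reads arrive as a rate $\lambda$ Poisson process, take exponential $(\mu)$ times, and are never delayed or interrupted. When $\mu\Delta\le1$ and $\lambda/\mu\ge(\mu\Delta)^{-7}$, the least average number of copies that gives the reads an average age of $\Delta$ is
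\[
\frac{C}{\mu\Delta}+\frac14\log_2\frac1{\mu\Delta}+\logs\frac\lambda\mu+O(1),
\]
where $C\approx2.0707$ is explicit and $\logs$ is the iterated logarithm. The lower bound holds even for policies that know the future. The matching policy is online and sends long reads to older copies. It assumes that write times are negligible and that each read knows its own duration on arrival.
\end{abstract}

\section{Introduction}
In many real-time applications, one process maintains a large object, such as a map or a forwarding table, that many other processes read. The readers want fresh data, they should not have to wait, and the data must not change while they use it. Read-Copy-Update (RCU) \cite{mckenney} meets these demands by writing each update to a new copy. Its freshness was compared with that of locking in \cite{lockless}. Its cost is the memory held by old copies that are still being read.

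Ramani, Chen and Yates \cite{rcy} quantified this cost for rate $\alpha$ Poisson writes, rate $\lambda$ Poisson reads and exponential $(\mu)$ read times. They showed that the average age is $\Delta=2/\alpha$, found the average number of copies $\E[N]$, and proved that $\E[N]\le1+\lambda/\mu$. As we check in Section~\ref{sec:disc}, their formula also implies
\begin{equation}
\E[N]\ge\frac{\alpha}{\mu}\ln\Big(1+\frac{\lambda}{\alpha+\mu}\Big).\label{eq:rcy}
\end{equation}
The logarithm appears because a copy lives as long as the slowest of its many readers. Their analysis concerns one policy, and it leaves open how much of this memory is needed.

Faster reclamation cannot help, since their model already frees an old copy when its last reader leaves. What can be changed is when the writer writes and which copy each read receives. Database systems use this freedom. Dynamic finite versioning \cite{dfv} serves queries from a few slightly stale snapshots, and Minuet \cite{minuet} lets long scans share a snapshot. Merchant \emph{et al.}\ \cite{merchant} evaluated the storage cost and staleness of dynamic finite versioning by a renewal approximation. These works also concern particular schemes.

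The closest lower bounds we know are for online checkpointing \cite{bringmann,baron}. There, a fixed number of checkpoints must be kept evenly spread over the past, and Bar-On \emph{et al.}\ \cite{baron} showed that the best ratio of the largest gap to the ideal gap tends to $\ln4$. That worst-case criterion involves neither a read load nor a distribution of read times, and it does not determine the averages studied here.

We find the limit of the age-memory trade-off in three parts: 1) we construct a policy, for known read times and negligible write times, that replaces the logarithmic factor in \eqref{eq:rcy} by an additive $\logs(\lambda/\mu)$; 2) we prove that at high load no policy, online or offline, saves more than a constant number of copies over it; and 3) we show that the logarithmic factor can also be removed with the unmodified writer of \cite{rcy}, provided each read knows which of a few ranges contains its duration.

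\subsection{Overview of the Approach}
Long reads are responsible for most of the memory, but they are rare and have little effect on the average age. Our policy therefore gives each copy a \emph{lease} \cite{leases}, that is, an announced lifetime. A read may use a copy only if it will finish before the lease expires. Most copies have short leases, and a sparse subsequence has long ones. The leases first follow the doubling pattern known from Tower of Hanoi backup rotation and from checkpointing \cite{bringmann,baron}. Once the spacing exceeds the mean read time, it grows like a tower of exponentials.

For the lower bound, we arrange the copies of an arbitrary policy in a Cartesian tree \cite{vuillemin}, ordered by the times at which they are freed. The cost of the policy becomes a sum over this tree. Its main part resembles the sum of logarithms of subtree sizes studied by Fill \cite{fill}. A single potential function then bounds the sum at every time scale.

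\section{System Model and Main Results}
The reads are those of \cite{rcy}. Read $i$ arrives at time $S_i$ and lasts $X_i$. The $S_i$ form a rate $\lambda$ Poisson process on $[0,\infty)$, and the $X_i$ are independent exponential $(\mu)$ random variables. A read starts on arrival and uses one unchanging copy throughout.

Copy $j$ has a time-stamp $t_j\ge0$ and occupies memory during $[t_j,d_j]$, where $t_j\le d_j\le\infty$. A \emph{policy} chooses a family of copies, with finitely many stamped in any bounded interval. It assigns each read $i$ to a copy $j$ such that
\[
t_j\le S_i\quad\text{and}\quad S_i+X_i\le d_j .
\]
The age of that read is $A_i=S_i-t_j$. These choices may be randomized and may depend on all past and future reads. With $N(t)$ denoting the number of copies in memory at time $t$, the memory footprint and the average age are
\begin{align}
\Nb&=\limsup_{T\to\infty}\frac1T\E\int_0^TN(t)\,dt,\\
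\Ab&=\limsup_{T\to\infty}\frac1{\lambda T}\E\sum_{i:S_i<T}A_i .
\end{align}
Let $N^*(\Delta)$ be the infimum of $\Nb$ over policies with $\Ab\le\Delta$.

The \emph{memoryless writer} of \cite{rcy} performs back-to-back writes with independent exponential $(\alpha)$ durations. An update is stamped when its write begins and is published when the write ends. In standard RCU, each read takes the latest published update. Since Poisson arrivals see time averages \cite{wolff}, $\Ab$ then equals the average age $2/\alpha$ of \cite{rcy}. Also $\Nb=\E[N]+1$, because we count the copy being written. For other policies, $\Ab$ charges each read for the copy it actually receives.

\subsection{Main Results}
Let $z_*\approx1.7048$ be the largest root of
\begin{equation}
z^2/2+1=\ln(4z^2),\label{eq:root}
\end{equation}
and define
\begin{equation}
c=z_*+2/z_*,\qquad C=c^2/4\approx2.0707 .
\end{equation}
Let $\logs x$ be the number of times that $\ln$ must be applied to $x$ to obtain a value at most $1$. We write
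\[
\rho=\lambda/\mu,\qquad\delta=\mu\Delta,\qquad\kappa=\lambda\Delta=\rho\delta,
\]
and
\begin{equation}
F(\delta,\rho)=\frac C\delta+\frac14\log_2\frac1\delta+\logs\rho .
\end{equation}
All constants in $O(\cdot)$ terms are absolute.

\begin{theorem}\label{thm:main}
Let $\rho\ge1$.
\begin{enumerate}
\item[(a)] Let $0<\delta\le1$. If writes are instantaneous and each read knows its own duration on arrival, there is an online policy with $\Ab\le\Delta$ and
\begin{equation}
\Nb\le F(\delta,\rho)+O(1).\label{eq:a}
\end{equation}
\item[(b)] Let $0<\delta\le1$ and $\kappa\ge1$. Every policy with $\Ab\le\Delta$ satisfies
\begin{equation}
\Nb\ge F(\delta,\rho)-O\big(1+\kappa^{-1/6}/\delta\big).\label{eq:b}
\end{equation}
\item[(c)] Let $\alpha>0$ and $0<\epsilon\le1$. There is a partition of $[0,\infty)$ into at most $\logs\rho+O(1)$ ranges such that, if each read knows on arrival the range of its duration, an online policy using the rate $\alpha$ memoryless writer has $\Ab\le(2+\epsilon/2)/\alpha$ and
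\begin{equation}
\Nb\le\Big(6+2\ln\frac1\epsilon\Big)\frac\alpha\mu+\logs\rho+O(1).\label{eq:c}
\end{equation}
\end{enumerate}
\end{theorem}

By (a) and (b), $N^*(\Delta)/F(\delta,\rho)\to1$ as $\lambda\Delta\to\infty$, uniformly in $\delta\le1$. If $\delta\le1$ and $\rho\ge\delta^{-7}$, then $\kappa^{-1/6}\le\delta$, and so
\begin{equation}
N^*(\Delta)=F(\delta,\rho)+O(1).\label{eq:sharp}
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}
We choose the time unit so that $\mu=1$. Then $\lambda=\rho$ and $\Delta=\delta$. Parts (a) and (b) use the weight $\theta=C/\delta^2>1$, for which
\begin{equation}
c\sqrt\theta/2=\theta\delta=C/\delta,\label{eq:theta}
\end{equation}
and the function $w(g)=\ln((e^g-1)/g)$. For $g>0$,
\begin{equation}
\max\Big\{\frac g2,\ g-\ln(1+g)\Big\}\le w(g)\le\frac g2+\frac{g^2}{24}.\label{eq:w}
\end{equation}
These bounds follow from $e^g\ge1+g$ and from $1\le\sinh(x)/x\le e^{x^2/6}$ at $x=g/2$.

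\subsection{Proof of Theorem~\ref{thm:main}(a)}
Define the periods
\begin{equation}
P_0=z_*/\sqrt\theta,\qquad P_{k+1}=2^{\lceil\sqrt{P_k}\rceil}P_k,\label{eq:P}
\end{equation}
and let $K$ be the least index with $P_K>1+\ln\rho$. The writer makes a copy at each time $0,P_0,2P_0,\ldots$. The \emph{level} of a copy is the largest $k\le K$ such that its time-stamp is a multiple of $P_k$. A copy of level $k<K$ is kept for the lease
\begin{equation}
y_k=\ln\big(\theta P_{k+1}(e^{P_k}-1)/2\big)\ge\ln z_*^2>0 .
\end{equation}
A copy of level $K$ is kept until the next copy of level $K$ has been made and its own reads have finished.

For a read that arrives at time $S$ with duration $X$, let $S^{(k)}=P_k\lfloor S/P_k\rfloor$. The read considers the time-stamps $S^{(0)},S^{(1)},\ldots,S^{(K)}$ in order. It takes the first one whose copy has level $K$ or has a lease that lasts until $S+X$. That copy is in memory throughout the read.

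We first bound the age. If $S^{(k)}>S^{(k+1)}$, the copy stamped $S^{(k)}$ has level exactly $k$. Hence the age of the read is at most
\[
S-S^{(0)}+\sum_{k<K}\big(S^{(k)}-S^{(k+1)}\big)\ind\{S+X>S^{(k)}+y_k\}.
\]
By periodicity, we may average over $S$ uniform on $[0,P_K)$. Then $S-S^{(k)}$ is uniform on $[0,P_k)$. It is independent of $S^{(k)}-S^{(k+1)}$, which has mean $(P_{k+1}-P_k)/2$. The $k$th indicator has mean at most
\[
\E\big[e^{S-S^{(k)}-y_k}\big]=\frac{(e^{P_k}-1)e^{-y_k}}{P_k}=\frac{2}{\theta P_kP_{k+1}}.
\]
With $\nu_k=1/P_k-1/P_{k+1}$, it follows that
\[
\Ab\le\frac{P_0}2+\frac1\theta\sum_{k<K}\nu_k\le\frac{P_0}2+\frac1{\theta P_0}=\frac{c}{2\sqrt\theta}=\delta .
\]

We next bound the footprint. At a fixed time, the expected number of reads in progress that need more than $x$ further time is at most $\rho e^{-x}$. The expected time until all the reads in progress finish is therefore at most
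\begin{equation}
\int_0^\infty\min\{1,\rho e^{-x}\}\,dx=1+\ln\rho .\label{eq:drain}
\end{equation}
Copies of level $k<K$ are made at rate $\nu_k$, so
\begin{equation}
\Nb\le\sum_{k<K}\nu_ky_k+1+\frac{1+\ln\rho}{P_K}.\label{eq:Nexplicit}
\end{equation}
The last two terms total at most $2$.

Let $m\le K$ be the least index with $P_m>1$. For $k<m$ we have $P_{k+1}=2P_k$, $\nu_k=1/(2P_k)$ and $y_k=\ln(\theta P_k^2)+w(P_k)$. Since $P_0>\delta$, we also have $m\le1+\log_2(1/\delta)$. Put $G_k=\ln(4\theta P_k^2)/P_k$. Then $G_k-G_{k+1}=\nu_k\ln(\theta P_k^2)$ for $k<m$, and \eqref{eq:w} gives
\begin{equation}
\sum_{k<m}\nu_ky_k\le G_0-G_m+\frac m4+\sum_{k<m}\frac{P_k}{48}.\label{eq:low}
\end{equation}
The last sum is less than $1$. By \eqref{eq:root} and \eqref{eq:theta}, $G_0=c\sqrt\theta/2=C/\delta$.

For $k\ge m$, we use $y_k\le\ln\theta+P_k+\ln P_{k+1}$ to obtain
\begin{equation}
\sum_{m\le k<K}\nu_ky_k\le\frac{\ln\theta}{P_m}+K-m+\sum_{k\ge m}\frac{\ln P_{k+1}}{P_k}.\label{eq:high}
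\end{equation}
The first term is at most $G_m$. The last sum is $O(1)$, because $\ln P_{k+1}=O(\sqrt{P_k})$ and $P_k\ge2^{k-m}$. Finally, for $k\ge m+4$, the numbers $u_k=\sqrt{P_k}/4$ satisfy $u_k\ge1$ and
\begin{equation}
u_{k+1}\ge4^{u_k}u_k\ge e^{u_k}.\label{eq:tower}
\end{equation}
Thus $K-m\le\logs\rho+O(1)$. Substituting \eqref{eq:low} and \eqref{eq:high} in \eqref{eq:Nexplicit} proves \eqref{eq:a}.

\subsection{Proof of Theorem~\ref{thm:main}(b)}
We bound $\Nb+\theta\Ab$ from below by dividing time into blocks of length $B$, and blocks into cells of length $h$, where
\begin{equation}
b=\lceil\kappa^{1/5}\rceil,\qquad B=b\delta,\qquad h=\delta/b .\label{eq:B}
\end{equation}

\subsubsection{Reduction to a deterministic problem}
Let $\cF$ be a finite family of copies with time-stamps in $(0,B)$. For $s,v\ge0$, define
\begin{align*}
\tau(s,v)&=\max\big(\{0\}\cup\{t_j:j\in\cF,\ t_j\le s,\ d_j\ge v\}\big),\\
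\bar\tau(s)&=\int_0^\infty\tau(s,s+x)e^{-x}\,dx .
\end{align*}
Thus $\tau(s,v)$ is the best time-stamp for a read that runs from $s$ to $v$, if a permanent copy stamped $0$ is supplied for free. The cost of $\cF$ is
\[
J(\cF)=\sum_{j\in\cF}(d_j-t_j)+\theta\int_0^B\big(s-\bar\tau(s)\big)\,ds .
\]
Let $J^*$ be the infimum of $J(\cF)$. The next lemma limits what a policy can gain by fitting its copies to the realized reads. The proofs of all lemmas are in the Appendix.

\begin{lemma}\label{lem:fluid}
If $\cF$ is random, with any dependence on the reads, then
\begin{multline*}
\frac1\rho\E\sum_{i:S_i<B}\big(S_i-\tau(S_i,S_i+X_i)\big)\\
\ge\E\int_0^B\big(s-\bar\tau(s)\big)\,ds-B\eta,
\end{multline*}
where $\eta=hB+h+2B/\sqrt{\rho h}$.
\end{lemma}

Given a policy and a block, measure time from the start of the block, and let $\cF$ be the copies stamped in its interior. Each read arriving in the block has $A_i\ge S_i-\tau(S_i,S_i+X_i)$. Let $D=\theta B^2/2$ be the cost of the empty family, so that $D\ge J^*$. Then
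\[
\sum_{j\in\cF}\min\{d_j-t_j,D\}+\theta\int_0^B\big(s-\bar\tau(s)\big)\,ds\ge J^*,
\]
since the left side either equals $J(\cF)$ or is at least $D$. Summing over the first $n$ blocks and applying Lemma~\ref{lem:fluid} to each,
\[
\E\int_0^{nB+D}\!N(t)\,dt+\frac\theta\rho\E\sum_{i:S_i<nB}A_i\ge n(J^*-\theta B\eta).
\]
Dividing by $nB$ and letting $n\to\infty$ yields
\begin{equation}
\Nb+\theta\Ab\ge J^*/B-\theta\eta .\label{eq:reduce}
\end{equation}

\subsubsection{The tree of copies}
To bound $J^*$, it suffices to consider a family of finite cost in which deleting any one copy strictly increases the cost. Its time-stamps are then distinct.

Build a binary tree of intervals with root $[0,B)$. An interval with no time-stamp in its interior is a \emph{leaf}. Otherwise, among the copies stamped in its interior, choose one, $[t,d]$, with the largest $d$, and \emph{split} the interval at $t$. For this split, let $y=d-t$, let $g_1$ and $g_2$ be the lengths of the left and right children, and let $g=g_1+g_2$.

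Fix $s\in[0,B)$ and follow the path from the root to the leaf containing $s$. Let $t^{(1)}<\cdots<t^{(q)}$ be the split points at which the path goes right, and let $t^{(0)}=0$. The corresponding copies satisfy $d^{(1)}\ge\cdots\ge d^{(q)}$. Any other copy stamped by time $s$ lies in the left child of one of these splits, so it is older than that split's copy and is freed no later. Therefore
\[
s-\tau(s,v)=s-t^{(q)}+\sum_{i=1}^q\big(t^{(i)}-t^{(i-1)}\big)\ind\{v>d^{(i)}\}.
\]
Here $t^{(q)}$ is the left end of the leaf, and $t^{(i)}-t^{(i-1)}$ is the $g_1$ of the $i$th split. Integrating, with $\ell$ denoting the length of a leaf, gives
\begin{equation}
J(\cF)=\sum_{\text{leaves}}\frac{\theta\ell^2}2+\sum_{\text{splits}}\Phi(y),\label{eq:tree}
\end{equation}
where, for each split,
\[
\Phi(y)=y+\theta g_1\int_0^{g_2}\min\{1,e^{u-y}\}\,du .
\]

Deleting the copy $[t,d]$ of a split changes $\tau(s,v)$ only if $s$ is in the right child and $v\le d$. In that case it lowers $\tau$ by at most $g_1$, because the copy stamped $t-g_1$ is freed no earlier than $d$. The deletion thus increases the cost by at most $\Phi(0)-\Phi(y)$. By the choice of $\cF$, we conclude that $\Phi(y)<\Phi(0)$. Moreover,
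\[
\Phi'(x)=\begin{cases}1-\theta g_1(1-e^{-x}),&x\le g_2,\\
1-\theta g_1(e^{g_2}-1)e^{-x},&x\ge g_2.\end{cases}
\]
We draw two conclusions, stated in terms of the scaled lengths $z_i=g_i\sqrt\theta$. First, $\Phi'\ge1-\theta g_1g_2$, so $\Phi(y)<\Phi(0)$ forces
\begin{equation}
z_1z_2>1 .\label{eq:zz}
\end{equation}
Second, $\Phi$ is concave on $[0,g_2]$, so $y<g_2$ implies $\Phi(y)\ge\Phi(g_2)$. For $x\ge g_2$, we have $\Phi(x)=x+Le^{-x}\ge1+\ln L$ with $L=\theta g_1(e^{g_2}-1)$. In all cases,
\begin{equation}
\Phi(y)\ge1+\ln(z_1z_2)+w(g_2).\label{eq:Phi}
\end{equation}

Define $\psi(z)=1+\ln(4z^2)$, $f(z)=z^2/2+\psi(z)$, and the \emph{imbalance} of a split,
\[
\sigma=\sigma(g_1,g_2)=\ln\frac{(g_1+g_2)^2}{4g_1g_2}\ge0 .
\]
The imbalance is unchanged by scaling, and
\[
1+\ln(z_1z_2)=\sigma+\psi(z_1)+\psi(z_2)-\psi(z_1+z_2).
\]
The $\psi$ terms telescope over the tree. Writing $z=\ell\sqrt\theta$ for the scaled length of a leaf, we obtain from \eqref{eq:tree} and \eqref{eq:Phi} that
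\begin{equation}
J(\cF)+\psi(B\sqrt\theta)\ge\sum_{\text{leaves}}f(z)+\sum_{\text{splits}}\big(\sigma+w(g_2)\big).\label{eq:tele}
\end{equation}

\subsubsection{A potential function}
The leading term of $F$ comes from the leaves, by the following lemma.

\begin{lemma}\label{lem:leaf}
We have $2.8<c<2.878$, and:
\begin{enumerate}
\item[(i)] if $z\ge1$, then $f(z)\ge cz$;
\item[(ii)] if $0<z<1$ and $z'\ge1/z$, then
\[
f(z)+\sigma(z,z')-cz\ge\max\{0,1-cz\}.
\]
\end{enumerate}
\end{lemma}

The other two terms of $F$ come from the splits. Let $\beta=1/(4\ln2)<0.361$, $T_0=16$ and $T_{k+1}=T_ke^{T_k}$. Define
\[
p(u)=\begin{cases}\beta(1-u),&0<u<1,\\
0,&1\le u<T_1,\\
(1-2^{-k})/T_k,&T_k\le u<T_{k+1},\ k\ge1,\end{cases}
\]
and $r(g)=\int_1^gp(u)\,du/u$. The function $r$ is nondecreasing, and $r(g)=\beta(\ln g+1-g)$ for $g\le1$. Since $p\le\beta$,
\begin{equation}
r(g)\le\beta(1+\ln g),\qquad g>0 .\label{eq:rup}
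\end{equation}
Since $r(T_{k+1})-r(T_k)=1-2^{-k}$ and $2T_{k+1}\le e^{2T_k}$,
\begin{equation}
r(g)\ge\logs g-O(1),\qquad g\ge1 .\label{eq:rlow}
\end{equation}
An interval of length $g$ has potential $g\,r(g)$. A split lowers the total potential by
\[
I=g\,r(g)-g_1r(g_1)-g_2r(g_2).
\]

\begin{lemma}\label{lem:pot}
For all $g_1,g_2>0$:
\begin{enumerate}
\item[(i)] $I\le\beta g_i(\sigma+1+\ln4)$ for $i=1,2$;
\item[(ii)] $I\le\sigma+w(g_2)$.
\end{enumerate}
\end{lemma}

Call a leaf \emph{small} if $z<1$. The root is not a small leaf, because $\theta B^2=Cb^2>1$. By \eqref{eq:zz}, the sibling of a small leaf has scaled length greater than $1/z$. In particular, distinct small leaves have distinct parents.

Consider a small leaf together with the split of its parent, and let $\xi=f(z)+\sigma-cz$. Lemma~\ref{lem:leaf}(ii) gives $\xi\ge0$ and
\[
\ln\frac1z\le\ln c+\frac{1-cz}{cz}\le\ln c+\frac{\xi}{cz}.
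\]
By the definition of $f$, we have $\sigma+1+\ln4\le\xi+c+2\ln(1/z)$. Lemma~\ref{lem:pot}(i) and $\ell\le z<1$ now imply
\[
I\le\beta(1+2/c)\xi+\beta(c+2\ln c)\ell\le\xi+2\ell .
\]
This leaf and this split therefore contribute at least $cz+I-2\ell$ to the right side of \eqref{eq:tele}. Every other split contributes at least its own $I$, by Lemma~\ref{lem:pot}(ii). The sum of $I$ over all splits is $B\,r(B)-\sum_{\text{leaves}}\ell\,r(\ell)$. Hence
\begin{multline}
J(\cF)+\psi(B\sqrt\theta)\ge B\,r(B)+\sum_{z\ge1}\big(f(z)-\ell\,r(\ell)\big)\\
+\sum_{z<1}\big(cz-2\ell-\ell\,r(\ell)\big),\label{eq:leaves}
\end{multline}
where both sums are over leaves.

Each summand in \eqref{eq:leaves} is at least $cz+\ell(\frac18\log_2\theta-3)$. To see this, note that \eqref{eq:rup} gives
\[
r(\ell)\le\beta(1+\ln z)-\tfrac18\log_2\theta .
\]
This settles the case $z<1$. For $1\le z\le10$, use Lemma~\ref{lem:leaf}(i) and $\beta(1+\ln10)<3$. For $z>10$, use $\ell\le z$ and
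\[
f(z)-cz\ge z(z/2-3)\ge\beta z(1+\ln z).
\]
The leaf lengths sum to $B$, so we have shown that
\begin{equation}
\frac{J^*}B\ge c\sqrt\theta+\frac18\log_2\theta+r(B)-3-\frac{\psi(B\sqrt\theta)}B.\label{eq:Jstar}
\end{equation}

\subsubsection{The error terms}
By \eqref{eq:B} and $\kappa\ge1$,
\begin{align*}
\theta\eta+\frac{\psi(B\sqrt\theta)}B&=C+\frac{C+1+\ln(4Cb^2)}{b\delta}+\frac{2Cb^{3/2}}{\delta\sqrt\kappa}\\
&=O\big(1+\kappa^{-1/6}/\delta\big).
\end{align*}
Combining \eqref{eq:theta}, \eqref{eq:reduce} and \eqref{eq:Jstar} with $\Ab\le\delta$ gives
\[
\Nb\ge\frac C\delta+\frac14\log_2\frac1\delta+r(B)-O\big(1+\kappa^{-1/6}/\delta\big).
\]
It remains to replace $r(B)$ by $\logs\rho$.

If $\delta\ge\kappa^{-2/11}$, then $B\ge\kappa^{1/55}$ and $\rho\le\kappa^{13/11}$. Thus $B\ge\rho^{1/65}$, and \eqref{eq:rlow} gives $r(B)\ge\logs\rho-O(1)$.

If $\delta<\kappa^{-2/11}$, then $\rho<\delta^{-13/2}$ and $\kappa^{-1/6}/\delta>\delta^{-1/12}$. Since $r(B)\ge r(\delta)\ge\beta\ln\delta$, the difference $\logs\rho-r(B)$ is at most $O(1+\ln(1/\delta))$, which the error term absorbs. This proves \eqref{eq:b}.

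\subsection{Proof of Theorem~\ref{thm:main}(c)}
Let $M_0=1$ and $M_{k+1}=2^{\lceil\sqrt{M_k}\rceil}M_k$. This sequence begins $1,2,2^3,2^6,2^{14},2^{142}$. Now let $K$ be the least index with $M_K\ge1+\ln\rho$. As in \eqref{eq:tower}, $K\le\logs\rho+O(1)$. Set $x_0=0$, $x_{K+1}=\infty$, and $x_k=\ln(M_k^2/\epsilon)$ for $1\le k\le K$. A read has \emph{class} $k$ if its duration lies in $[x_k,x_{k+1})$.

Number the updates $0,1,2,\ldots$, with update $0$ available at time $0$. For $0\le k\le K$, pointer $k$ refers to the latest published update whose number is a multiple of $M_k$. Reads of class $k$ follow pointer $k$. A published copy is freed when no pointer refers to it and no read is using it.

The current update has average age $2/\alpha$. In the long run, the number of updates by which pointer $k$ trails it is uniform on $\{0,\ldots,M_k-1\}$, and each of these adds $1/\alpha$ to the mean age. Class $k\ge1$ has probability at most $e^{-x_k}=\epsilon/M_k^2$, and the reads are independent of the writer. Hence
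\[
\Ab\le\frac2\alpha+\sum_{k=1}^K\frac{\epsilon}{M_k^2}\,\frac{M_k-1}{2\alpha}\le\frac{2+\epsilon/2}{\alpha}.
\]

One copy is being written, and at most $K+1$ copies are targets of pointers. Every other copy is held by a read of some class $k$ after pointer $k$ has moved on. Pointer $k$ moves at rate $\alpha/M_k$. The reads that it leaves behind finish within time $x_{k+1}$ if $k<K$. If $k=K$, they finish within expected time $1+\ln\rho\le M_K$, by \eqref{eq:drain}. Therefore
\[
\Nb\le K+2+\alpha\Big(1+\sum_{k<K}\frac{2\ln M_{k+1}+\ln(1/\epsilon)}{M_k}\Big).
\]
Since $\sum_{k\ge0}2\ln(M_{k+1})/M_k<5$ and $\sum_{k\ge0}1/M_k<2$, the bound \eqref{eq:c} follows.

\section{Numerical Evaluation and Discussion}\label{sec:disc}
We first verify \eqref{eq:rcy}, again with $\mu=1$. Theorem~1(a) of \cite{rcy} states that $\E[N]=1+\sum_{k\ge1}\E[Y_k/(\alpha+Y_k)]$, where $Y_k$ is Poisson with mean $b_k=\rho(1+1/\alpha)^{-k}$. By Jensen's inequality,
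\[
\E\Big[\frac{Y_k}{\alpha+Y_k}\Big]=\E\Big[\frac{b_k}{\alpha+1+Y_k}\Big]\ge\frac{b_k}{\alpha+1+b_k}.
\]
The right side is less than $1$ and decreases in $k$. Thus $\E[N]$ is at least its integral over real $k\ge0$, which equals $\ln(1+\rho/(\alpha+1))/\ln(1+1/\alpha)$. This gives \eqref{eq:rcy}.

\begin{table}[t]
\centering
\caption{Memory footprint (rounded) at average age $\Delta=0.1/\mu$}
\label{tab}
\begin{tabular}{lrrr}
\toprule
Load $\rho$&$10^3$&$10^6$&$10^9$\\
\midrule
Memoryless RCU, lower bound \eqref{eq:rcy}&78&215&354\\
Standard RCU, periodic writer&30&64&99\\
Leases, upper bound \eqref{eq:Nexplicit}&23.9&24.0&24.1\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} compares \eqref{eq:rcy} with \eqref{eq:Nexplicit} at $\delta=0.1$, where $C/\delta\approx20.7$. To isolate the effect of the writer, it also shows standard RCU with instantaneous writes every $2\delta$. In that system a copy has a Poisson number $Y$ of unfinished reads when it is replaced, with mean $\rho(1-e^{-2\delta})$. Its footprint is $1+\E[H_Y]/(2\delta)$, where $H_n$ is the $n$th harmonic number. Periodic writing saves a constant factor, and this is most of the gain at moderate load. The leases remove nearly all of the dependence on the load.

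We now give some intuition for the three terms of $F$. Suppose that the copies of age $x$ could be spaced at any distance $\gamma(x)$. The footprint would be about $\int_0^\infty dx/\gamma(x)$, and the age would be about $\int_0^\infty\gamma(x)e^{-x}\,dx/2$. By the Cauchy--Schwarz inequality, the least product of the two is $2$. However, a policy can widen the spacing only by deleting copies. This raises the constant from $2$ to $C$, which is attained by repeatedly deleting every second copy.

The second term arises because a copy serves reads that arrive, on average, half a period after it is made. This costs a quarter of a copy for each doubling of the period, up to the mean read time. Beyond that scale, each level costs about one whole copy. Reads longer than $x$ have probability $e^{-x}$ and can accept an age that is nearly exponential in $x$, so about $\logs\rho$ further levels are used.

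\section{Conclusion}
For the Poisson read model of \cite{rcy} with $\mu\Delta\le1$, we determined the least footprint asymptotically as $\lambda\Delta\to\infty$, and to within a constant number of copies when $\lambda/\mu\ge(\mu\Delta)^{-7}$. The logarithmic growth in standard RCU can be avoided when reads know their durations. Some growth is unavoidable, since at a fixed age even a policy that knows the future needs $\logs(\lambda/\mu)-O(1)$ copies.

The constructions suit applications in which the duration of a read can be predicted from its task. They control the average age only, and a long read may receive an older update than an earlier short read did. We have not determined the best leading constant when the memoryless writer is imposed, or when $\lambda\Delta$ stays bounded. We have also made no attempt to optimize the exponent $7$ in the condition for \eqref{eq:sharp}.

\appendix
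\begin{proof}[Proof of Lemma~\ref{lem:fluid}]
Divide $[0,B)$ into $B/h=b^2$ cells. For a cell $Q=[u-h,u)$, let $\Pi_Q(v)$ count the reads that arrive in $Q$ and finish by time $v$. This is a Poisson process in $v$ with total mean $\rho h$. By Doob's $L^2$ inequality,
\[
Z_Q=\sup_{0\le v\le\infty}\big|\Pi_Q(v)-\E[\Pi_Q(v)]\big|
\]
satisfies $\E[Z_Q]\le2\sqrt{\rho h}$.

The function $\tau$ is nondecreasing in its first argument. As a function of $v$, $\tau(u,v)$ is a nonnegative combination of the indicators $\ind\{v\le d_j\}$, with total weight at most $B$. Hence, simultaneously for all $\cF$,
\begin{multline*}
\sum_{S_i\in Q}\tau(S_i,S_i+X_i)\le\sum_{S_i\in Q}\tau(u,S_i+X_i)\\
\le\rho\int_Q\int_0^\infty\tau(u,s+x)e^{-x}\,dx\,ds+BZ_Q .
\end{multline*}
For $s\in Q$ we have $u\le s+h$. Splitting the inner integral at $x=h$ shows that it is at most $hB+\bar\tau(s+h)$. Also $\int_0^B\bar\tau(s+h)\,ds\le\int_0^B\bar\tau(s)\,ds+hB$. Summing over the cells and taking expectations,
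\[
\frac1\rho\E\sum_{S_i<B}\tau(S_i,S_i+X_i)\le\E\int_0^B\bar\tau(s)\,ds+B\eta .
\]
Subtracting this from $\rho^{-1}\E\sum_{S_i<B}S_i=B^2/2$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:leaf}]
Clearly $c\ge2\sqrt2>2.8$. The derivative of $f(z)/z$ has the sign of the convex function $z^2/2+1-\ln(4z^2)$, which is positive at $1$ and negative at $\sqrt2$. On $[1,\infty)$, the ratio $f(z)/z$ therefore increases, then decreases until $z_*$, and then increases. By \eqref{eq:root}, its value at $z_*$ is $c$, and this is its minimum on $[\sqrt2,\infty)$. Thus
\[
c\le f(1.7)/1.7<2.878<2.886<f(1),
\]
which proves the upper bound on $c$ and part (i).

For (ii), note that $(z+z')^2/z'$ increases in $z'$ for $z'\ge z$. Since $z'\ge1/z>z$,
\begin{align*}
f(z)+\sigma(z,z')&=\frac{z^2}2+1+\ln\frac{z(z+z')^2}{z'}\\
&\ge\frac{z^2}2+1+2\ln(1+z^2).
\end{align*}
Call the last expression $\chi(z)$. It is at least $1$. It is convex on $[0,1]$, since $\chi''(z)=1+4(1-z^2)/(1+z^2)^2$. We have $\chi(8/9)=2.55963\ldots$ and $\chi'(8/9)=2.87509\ldots$, so the tangent at $8/9$ gives
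\[
\chi(z)\ge0.0039+2.875z\ge2.8789z\ge cz
\]
on $[0,1]$. Thus $\chi(z)-cz\ge\max\{0,1-cz\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pot}]
Let $a=\min\{g_1,g_2\}$. We have
\begin{align}
I&=g_1\int_{g_1}^g\frac{p(u)}u\,du+g_2\int_{g_2}^g\frac{p(u)}u\,du,\label{eq:I}\\
\sigma+\ln4&=\ln(g/g_1)+\ln(g/g_2).\label{eq:sig}
\end{align}
Suppose that $p\le\bar p$ on $[a,g]$. Then
\begin{equation}
I\le\bar p\Big(g_1\ln\frac g{g_1}+g_2\ln\frac g{g_2}\Big)\le\bar p\,g\ln2 .\label{eq:ent}
\end{equation}
Since $g_1\ln(g/g_1)\le g_2$ and $g_2\ln(g/g_2)\le g_1$, the first inequality in \eqref{eq:ent} and \eqref{eq:sig} also give
\begin{equation}
I\le\bar p\,g_i(\sigma+1+\ln4),\qquad i=1,2 .\label{eq:crude}
\end{equation}
Taking $\bar p=\beta$ proves (i). For (ii), we consider four cases and use \eqref{eq:w} in each.

\emph{Case 1: $a\le1$ and $g\ge16a$.} By \eqref{eq:sig}, $\sigma\ge\ln4$. Since $\beta(1+\ln4)<(1-\beta)\ln4$, part (i) gives
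\[
I\le\beta(\sigma+1+\ln4)\le\sigma .
\]

\emph{Case 2: $a\le1$ and $g<16a$.} Here $g<T_1$, so \eqref{eq:ent} holds with $\bar p=\beta(1-a)$. This gives $I\le(1-a)g/4$. Write $a=(1-x)g/2$, where $0\le x<7/8$. Then $\sigma=-\ln(1-x^2)\ge x^2$ and $w(g_2)\ge a/2=(1-x)g/4$. Hence
\[
I-w(g_2)\le\frac{g(x-a)}4=\frac{a(x-a)}{2(1-x)}\le\frac{x^2}{8(1-x)}\le\sigma .
\]

\emph{Case 3: $a>1$ and $g_2<T_1$.} Now \eqref{eq:crude} holds with $\bar p=1/T_1$, so
\[
I\le(\sigma+3)g_2/T_1\le\sigma+g_2/2\le\sigma+w(g_2).
\]

\emph{Case 4: $a>1$ and $T_k\le g_2<T_{k+1}$ for some $k\ge1$.} Call $[1,T_1)$ band $0$, and call $[T_j,T_{j+1})$ band $j$ for $j\ge1$. If $u$ lies in a later band than $g_i$, then $g_ip(u)\le1$. By \eqref{eq:sig}, such $u$ contribute at most $\sigma+\ln4$ in total to the two terms of \eqref{eq:I}. The band of $g_2$ contributes at most $(1-2^{-k})g_2$ to the second term.

The band $j$ that contains $g_1$ contributes at most $g_2/T_{k-1}$ to the first term. Indeed, if $j\ge k-1$, its contribution is at most $g_1\ln(g/g_1)/T_j\le g_2/T_{k-1}$. If $j\le k-2$, it is at most $g_1<T_{k-1}\le g_2/T_{k-1}$, because $g_2\ge T_k\ge T_{k-1}^2$.

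Since $g_2\ge T_{k-1}^2\ge256$, we also have
\[
\ln4+\ln(1+g_2)\le\sqrt{g_2}\le g_2/T_{k-1}.
\]
Finally, $T_{k-1}\ge2^{k+1}$. Combining these bounds,
\begin{align*}
I&\le\sigma+\ln4+(1-2^{-k})g_2+g_2/T_{k-1}\\
&\le\sigma+g_2-\ln(1+g_2)\le\sigma+w(g_2).\qedhere
\end{align*}
\end{proof}

\end{document}
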